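# Arithmetic Limits to Bootstrapping the Precision at a Fixed Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical precision of a scoring function at a given recall is determined by a ratio of two counts. We show that this limits how accurately the law of its studentized version can be estimated in Kolmogorov distance. The limit is set by the irrationality exponent $\mu$ of the true precision, with $\mu=\infty$ for rationals. We assume a rational recall, a fixed prevalence, and class densities that are positive and $C^2$ near the threshold. The smoothed bootstrap, for which the rate $n^{-2/3}$ has been announced, is accurate to $n^{-2/3+o(1)}$ if and only if $\mu\le4$. For $\mu>4$ its exponent is exactly $\mu/(2\mu-2)$, and no other studentizer improves it. For $C^3$ densities, the local minimax exponent over all studentizers and all estimators of the law is exactly $1/2+1/(2\mu)$. It therefore equals $3/4$ for almost every precision and is never larger. The bootstrap's loss is confined to the center of the law: at any fixed level other than $1/2$, its confidence bounds have coverage error $O(n^{-2/3})$ up to logarithms, for every $\mu$.

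## 1. Introduction

A scoring function is often summarized by its precision at a few fixed recalls, and the uncertainty of these values is assessed by resampling. An asymptotic theory of the empirical Precision-Recall (PR) curve was developed in (Clémençon & Vayatis, 2009), following work on ROC curves (Bertail et al., 2008). The fastest rate in that paper concerns a single recall. If the estimation error is studentized by a smoothed bootstrap with bandwidth $n^{-1/3}$, its law is said to be approximated by a second smoothed bootstrap at the rate $n^{-2/3}$. The proof is omitted. The rate is plausible in view of the theory of studentized quantiles, see (Hall & Sheather, 1988) and (Ho & Lee, 2005), and also (Hall et al., 2004) for smoothed ROC estimates.

This paper determines when that rate holds and how far any method can improve on it. The answer depends on how well the true precision is approximated by fractions. Given the number $N$ of positive instances, the number of false positives is a lattice variable, so its distribution function contains a sawtooth term of size $n^{-1/2}$. The fluctuations of $N$ average this term along about $\sqrt n$ steps of a rotation of the circle, whose angle is a function of the precision. How much survives depends on how fast that rotation equidistributes.

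Lattice obstructions to the bootstrap of a mean go back to (Singh, 1981), and an atom at the median of a self-normalized sum of signs is noted in (arXiv:2612.33613, §8.17). Oscillating terms for discrete non-lattice statistics are studied in (Götze & van Zwet, 2006). The closest works are (Decrouez & Hall, 2013) and (Dolgopyat & Fernando, 2023), which relate Edgeworth expansions for sums of independent discrete variables to Diophantine approximation. From the former we borrow the idea of bounding an averaged sawtooth by a discrepancy inequality. Here the scores are continuous, the threshold is random and the studentizer is nonparametric. To our knowledge, the expansion in this setting, the threshold $\mu=4$ and the minimax exponent are new.

Section 2 fixes the notation. Section 3 gives an expansion of the law of the studentized precision. Section 4 derives the accuracy of the bootstrap and the minimax result. Proofs are collected in the Appendix.

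## 2. Preliminaries

We first describe the statistic under study, then the arithmetic quantities that govern its law.

### 2.1. True and empirical precision

We observe $n$ i.i.d. pairs $(Z_i,Y_i)$, where $Z_i$ is the value of a fixed scoring function and $Y_i\in\{-1,+1\}$. Their law is described by $p=1-q=\mathbb P\{Y=+1\}$ and by the cdfs $G$ and $H$ of the positive and negative scores.

Set $\alpha(u)=1-H\circ G^{-1}(1-u)$. Fix a recall $\beta\in(0,1)$, let $t_0=G^{-1}(1-\beta)$, and write $\alpha,\alpha'$ for $\alpha(\beta),\alpha'(\beta)$. The true precision is
$$\mathrm{PR}=\frac{\beta}{\beta+\rho},\qquad \rho=\frac{q\alpha}{p}.$$

Let $N$ and $M=n-N$ be the class sizes, and $\widehat G,\widehat H$ the empirical cdfs. The threshold $\hat t=\widehat G^{-1}(1-\beta)$ is the $k$-th largest positive score, with $k=\lfloor N\beta\rfloor+1$. If $F$ negative scores exceed it, the empirical precision is
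$$\widehat{\mathrm{PR}}=\frac{\beta}{\beta+F/N},$$
taken to be $0$ when $N=0$. Its asymptotic standard deviation is $\sigma/\sqrt n$, where
$$\sigma=\sigma(p,\alpha,\alpha')=\frac{\beta\nu}{p(\beta+\rho)^2},\qquad \nu^2=\nu_1^2+\nu_2^2+\nu_3^2,$$
$$\nu_1=-\alpha\sqrt{q/p},\qquad \nu_2=q\alpha'\sqrt{\beta(1-\beta)/p},\qquad \nu_3=\sqrt{q\alpha(1-\alpha)}.$$

### 2.2. Studentization

A *studentizer* is any statistic $\hat\sigma$ with values in $(0,\infty)$. It defines
$$T_n=\sqrt n\,(\widehat{\mathrm{PR}}-\mathrm{PR})/\hat\sigma,\qquad L_n(x)=\mathbb P\{T_n\le x\}.$$
Let $\widetilde P_h$ be the distribution with prevalence $N/n$ whose class cdfs $\widetilde G,\widetilde H$ are $\widehat G,\widehat H$ convolved with $\mathcal N(0,h^2)$. Write $\phi,\Phi$ for the standard normal density and cdf. Our upper bounds use two studentizers.

- **Smoothed bootstrap.** $\hat\sigma_2^2$ is $n$ times the variance of the empirical precision of an $n$-sample from $\widetilde P_h$, with $h=n^{-1/3}$. This is the proposal of (Clémençon & Vayatis, 2009).
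- **Plug-in.** $\hat\sigma_3=\sigma\big(N/n,\,F/M,\,\hat f_-(\hat t)/\hat f_+(\hat t)\big)$, where $\hat f_\pm$ estimate the class densities with kernel $(3-u^2)\phi(u)/2$ and bandwidth $n^{-1/4}$.

Either is set to $1$ when undefined or zero.

### 2.3. Rational approximation

Let $\{y\}$ be the fractional part of $y$, let $\|y\|$ be its distance to $\mathbb Z$, and let $\psi(y)=\lceil y\rceil-y-1/2$ be the sawtooth function. Define
$$b_n(\rho)=\min\big\{b\ge1:\ \|b\rho\|\le 2\log n/\sqrt n\big\}.$$

The *irrationality exponent* of an irrational $y$ is the supremum of the $m$ such that $|y-a/b|\le b^{-m}$ for infinitely many fractions $a/b$. It is at least $2$, and equals $2$ for almost every $y$ and every algebraic irrational (Bugeaud, 2004). **We assign the exponent $\infty$ to rational numbers.**

Throughout, $\mu$ denotes the exponent of $\mathrm{PR}$. When $\beta$ is rational, $\mu$ is also the exponent of $\rho$, because the two numbers are related by a rational Möbius map.

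## 3. Asymptotic law of the studentized precision

We use the following assumptions, where $c>0$ and $r\in\{2,3\}$.

**H₁.** The recall $\beta$ is rational.

**H₂(r).** We have $c\le p\le1-c$, and $G,H$ are continuous. On $[t_0-c,t_0+c]$ they have $C^r$ densities $f_+,f_-\ge c$, whose derivatives of orders $0,\dots,r$ are bounded by $1/c$.

The notation $\tilde O(u_n)$ means a bound $Cu_n\log^Cn$, with $C$ independent of the distribution and of $n$. We set
$$\theta=\big(p,\alpha,f_\pm(t_0),f'_\pm(t_0)\big),\qquad \eta=n^{-r/(r+1)},$$
and let $\omega_n$ be the normal density with mean $np$ and variance $npq(\nu_2^2+\nu_3^2)/\nu^2$.

**Theorem 1** *(Expansion) Assume H₁ and H₂(r). There is a polynomial $Q_\theta$, with coefficients smooth in $\theta$, such that $\Gamma_\theta=\Phi+n^{-1/2}Q_\theta\phi$ has the following properties.*

*(i) For every studentizer,*
$$L_n(0)=\Gamma_\theta(0)-\frac{A_n}{\nu\sqrt{2\pi n}}+\tilde O(1/n),\qquad A_n=\sum_{m\in\mathbb Z}\omega_n(m)\psi(\rho m),\tag{1}$$
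*and $A_n=\tilde O(1/b_n(\rho))$. If $\rho=a/b$ in lowest terms, then*
$$\mathbb P\{T_n=0\}=\frac1{b\nu\sqrt{2\pi n}}+\tilde O(1/n).\tag{2}$$

*(ii) For the studentizer $\hat\sigma_r$,*
$$\sup_x|L_n(x)-\Gamma_\theta(x)|=\tilde O\Big(\eta+\frac1{b_n(\rho)\sqrt n}\Big).$$
*The second term can be dropped on $|x|\ge\log^2n/\sqrt{n\eta}$.*

**Remark 1** (AN EXAMPLE) Take $G=H=\Phi$ and $p=\beta=1/2$, so that $\rho=\nu^2=1/2$. By (2), the empirical precision equals the true one exactly with probability asymptotic to $1/(2\sqrt{\pi n})$. No studentization removes this atom.

**Remark 2** (ON THE STUDENTIZER'S NOISE) The noise in $\hat\sigma_r$ moves the boundary of the event $\{T_n\le x\}$ by about $|x|\sqrt{n\eta}$ lattice steps. This erases the sawtooth, except near $x=0$.

## 4. Estimating the law

We now apply the expansion, first to the bootstrap and then to arbitrary procedures.

### 4.1. The studentized bootstrap

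Let $h_0$ be $n^{-1/5}$ times a fixed real power of $\log n$.

**Algorithm 1** Studentized bootstrap at recall $\beta$

1. Form $\widetilde P=\widetilde P_{h_0}$ and compute its precision $\widetilde{\mathrm{PR}}$.
2. Draw an $n$-sample from $\widetilde P$. Compute its empirical precision $\mathrm{PR}^*$ and its studentizer $\hat\sigma^*$.
3. Output the cdf $L_n^*$ of $\sqrt n(\mathrm{PR}^*-\widetilde{\mathrm{PR}})/\hat\sigma^*$ given the data.

**Remark 3** (WEIGHTS AND CENTERING) The algorithm of (Clémençon & Vayatis, 2009) also changes the prevalence and corrects by the exact likelihood ratio, which leaves $L_n^*$ unchanged. Its displayed root is centered at $\widehat{\mathrm{PR}}$. That would add a smoothing bias, generically of order $\sqrt n\,h_0^2\to\infty$, so we use the usual centering.

### 4.2. Convergence rate of the bootstrap

For a fixed distribution, define the error and its exponent by
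$$\Delta_n=\sup_x|L_n^*(x)-L_n(x)|,\qquad e=\sup\{\gamma:\ n^\gamma\Delta_n\to0\text{ in probability}\}.$$

**Theorem 2** *(Accuracy of the bootstrap) Assume H₁ and H₂(2), and use the studentizer $\hat\sigma_2$.*

*(i) If $\mu\le4$, then $e\ge2/3$.*

*(ii) If $4<\mu\le\infty$, then*
$$e=\frac12+\frac1{2(\mu-1)}<\frac23,$$
*and no other studentizer gives a larger $e$. If $\rho=a/b$ in lowest terms, then for every studentizer $\Delta_n\ge(1-o(1))/(2b\nu\sqrt{2\pi n})$ with probability tending to one.*

*(iii) For every $\mu$, with probability $1-O(1/n)$,*
$$\sup_{|x|\ge n^{-1/6}\log^2n}|L_n^*(x)-L_n(x)|=\tilde O(n^{-2/3}).$$
*For fixed $\delta\in(0,1)\setminus\{1/2\}$, the lower confidence bound $\widehat{\mathrm{PR}}-\hat\sigma_2L_n^{*-1}(1-\delta)/\sqrt n$ has coverage $1-\delta+\tilde O(n^{-2/3})$.*

No choice of smooth class distributions avoids case (ii) at all prevalences.

**Corollary 3** *(Exceptional prevalences) Fix a rational $\beta$ and any $G,H$ as in H₂(2). With the studentizer $\hat\sigma_2$, the set of $p\in(0,1)$ for which $e<2/3$ is Lebesgue-null, contains a dense $G_\delta$, and has Hausdorff dimension $1/2$.*

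**Remark 4** (A REMEDY) Replace $F$ by $F+\zeta$ in the empirical precision, with $\zeta$ independent and uniform on $(-1/2,1/2)$, both in the sample and in the resamples. Keep $\hat\sigma_2$ unchanged. The bound in (iii) then holds on the whole line, for every $\mu$. Adding noise is a classical device for lattice means, see (Lahiri, 1993).

### 4.3. A limit for all procedures

Let $P_0$ satisfy H₂(3) with $c<p_0<1-c$, and let $\mu$ be the exponent of its precision. Let $\mathcal V_n$ be the set of distributions satisfying H₂(3), with the same $c$, and $|\rho-\rho_0|\le n^{-1/2}$. Consider
$$\mathcal R_n=\inf_{\hat\sigma,\,\widehat L}\ \sup_{P\in\mathcal V_n}\mathbb E_P\sup_x|\widehat L(x)-L_n(x)|.$$
The infimum runs over all studentizers and all estimators $\widehat L$ of the resulting law. It thus covers iterated bootstraps and empirical Edgeworth expansions.

**Theorem 4** *(Local minimax exponent) Under H₁ and the conditions above,*
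$$\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac12-\frac1{2\mu}.$$
*In all cases $\limsup n^{3/4}\mathcal R_n>0$. If $\mu=2$, then $\mathcal R_n=n^{-3/4+o(1)}$ along the full sequence. The lower bounds hold even if $G$ and $H$ are known.*

In particular, accuracy $n^{-2/3+o(1)}$ is attainable locally uniformly if and only if $\mu\le3$. Smoothness beyond three derivatives does not improve the exponent.

## 5. Conclusion

At a rational recall, the announced exponent $2/3$ is attained exactly when the precision has irrationality exponent at most $4$. With one more derivative, another procedure reaches $3/4$ at almost every precision, and none does better locally uniformly. These results concern a single recall and a fixed prevalence, and do not bear on sup-norm bands. For $\mu\le4$ we have not shown that Algorithm 1 is no faster than $n^{-2/3}$.

## Appendix - Technical Proofs

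An event is *likely* if its complement has probability $O(n^{-K})$ for every $K$. Bounds on random remainders hold on likely events. The letters $\ell$ and $\Pi$ denote linear forms and polynomials with coefficients smooth in $\theta$, and may change from line to line.

We prove Theorem 1 assuming only that the density derivatives of order at least $2$ are $\tilde O(1)$. This lets us apply it to $\widetilde P$. Three classical results are used.

**(B)** (Esseen, 1945) Let $B\sim\mathrm{Bin}(m,a)$ have variance $v^2$, with $a$ bounded away from $0$ and $1$. Uniformly in $y$, with $z=(y+\psi(y)-ma)/v$,
$$\mathbb P\{B\ge y\}=\Phi(-z)+\frac{1-2a}{6v}(z^2-1)\phi(z)+O(1/m).$$

**(Z)** (Zaitsev, 1987) Let $\Lambda$ be a sum of independent centered variables bounded by $d$, with total variance $v^2$. For all $y$ and $u>0$, with an absolute constant $C$,
$$\Phi\Big(\frac{y-u}v\Big)-Ce^{-u/(Cd)}\le\mathbb P\{\Lambda\le y\}\le\Phi\Big(\frac{y+u}v\Big)+Ce^{-u/(Cd)}.$$

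**(ET)** (Erdős–Turán inequality for measures; Niederreiter & Philipp, 1973) For random variables $y\in\mathbb R$ and $0\le W\le1$,
$$|\mathbb E[W\psi(y)]|\le C\Big(\frac1n+\sum_{j=1}^n\frac{|\mathbb E[We^{2\pi ijy}]|}j\Big).$$

**Coordinates.** Put $U=1-G(\hat t)$. Given $N$, we have $U\sim\mathrm{Beta}(k,N+1-k)$. Given $(N,U)$, we have $F\sim\mathrm{Bin}(M,\alpha(U))$, with standard deviation denoted $V$. Define $\xi=(\xi_1,\xi_2,\xi_3)$ by
$$\xi_1=\frac{N-np}{\sqrt{npq}},\qquad \xi_2=\frac{U-k/(N+1)}{\sqrt{\beta(1-\beta)/N}},\qquad \xi_3=\frac{F-M\alpha(U)}V.$$
By Bernstein's inequality, $\max_i|\xi_i|\le\log n$ is likely. In that range, Stirling's formula shows that $\sqrt{npq}\,\mathbb P\{\xi_1=z\}$, at support points, and the density of $\xi_2$ given $N$ have the form
$$\phi(z)\big(1+\kappa_i(z^3-3z)/\sqrt n+\tilde O(1/n)\big),\tag{3}$$
with $\kappa_1=(q-p)/(6\sqrt{pq})$ and $\kappa_2=(1-2\beta)/(3\sqrt{p\beta(1-\beta)})$.

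Let $\lambda=q\alpha'/p$. Since $k-(N+1)\beta=1-\beta-\{N\beta\}$ and $\alpha'''=\tilde O(1)$ near $\beta$, Taylor's formula gives
$$\begin{aligned}M\alpha(U)-\rho N&=\sqrt n(\nu_1\xi_1+\nu_2\xi_2)+\Pi(\xi_1,\xi_2)-\lambda\{N\beta\}+\tilde O(n^{-1/2}),\\ V&=\sqrt n\,\nu_3+\ell(\xi_1,\xi_2)+\tilde O(n^{-1/2}),\end{aligned}\tag{4}$$
where $\Pi$ is a quadratic form plus a constant. Thus $D=F-\rho N$ equals $\sqrt n\sum_i\nu_i\xi_i+\tilde O(1)$. Direct algebra gives
$$\sqrt n(\widehat{\mathrm{PR}}-\mathrm{PR})=-\frac{\sigma D}{S_0},\qquad S_0=\frac{\nu(\beta N+F)}{(\beta+\rho)p\sqrt n}=\sqrt n\,\nu+\ell(\xi)+\tilde O(n^{-1/2}).\tag{5}$$

We also use the standard kernel bounds, which follow from Taylor's formula and Bernstein's inequality on a fine grid. For $n^{-1/3}\le h\le n^{-1/7}$ and $j\le2$, uniformly on $|t-t_0|\le3c/4$, the densities and cdfs of $\widetilde P_h$ satisfy
$$\begin{aligned}\tilde f_\pm^{(j)}-f_\pm^{(j)}&=\tilde O\big(h^{\min(2,r-j)}+(nh^{2j+1})^{-1/2}\big),\\ |\widetilde G-\widehat G|+|\widetilde H-\widehat H|&=\tilde O\big(h^2+\sqrt{h/n}\big).\end{aligned}\tag{6}$$
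Here and below, kernel tails beyond the smoothness interval contribute less than any power of $n^{-1}$.

**Lemma 5** *There are a deterministic $\tau\asymp\sqrt\eta$ and, on an enlarged space, a standard normal $\xi_4$ independent of $(N,U,F)$, such that*
$$\hat\sigma_r/\sigma=1+\ell(\xi)/\sqrt n+\tau\xi_4+\tilde O(\eta).$$

*Proof of the lemma.* **Step 1: reduction of $\hat\sigma_2$ to a plug-in.** Take $h=n^{-1/3}$. By (6), the function $\tilde\alpha$ associated with $\widetilde P_h$ satisfies $\tilde\alpha'=O(1)$, $\tilde\alpha''=\tilde O(1)$ and $\tilde\alpha'''=\tilde O(n^{1/3})$ near $\beta$. For a sample from $\widetilde P_h$, (4) therefore holds with coefficients $\tilde O(1)$ and first remainder $\tilde O(n^{-1/6})$. In that sample's coordinates, the root (5) equals
$$-\frac{\tilde\sigma}{\tilde\nu}\sum_i\tilde\nu_i\xi_i+\frac{\Pi(\xi)+\kappa\{N\beta\}}{\sqrt n}+\tilde O(n^{-2/3}),$$
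where $\Pi$ is a quadratic form plus a constant and $\kappa$ is bounded.

The $\xi_i$ are martingale differences, with conditional variances $1+O(1/n)$ and conditional third moments $O(n^{-1/2})$. Hence all their third-order moments are $O(n^{-1/2})$. Also $\mathbb E[\xi_i\{N\beta\}]=\tilde O(n^{-1/2})$, by (3) and the periodicity of $\{N\beta\}$. The root is bounded by $\sqrt n$, so unlikely events do not matter, and its variance is $\tilde\sigma^2+\tilde O(n^{-2/3})$.

The second line of (6) gives $\widetilde G^{-1}(1-\beta)-\hat t=\tilde O(n^{-2/3})$ and $\tilde\alpha(\beta)-F/M=\tilde O(n^{-2/3})$. Since $\tilde f_\pm'=\tilde O(1)$, the statistic $\hat\sigma_2$ is within $\tilde O(\eta)$ of the plug-in with kernel $\phi$ and bandwidth $n^{-1/3}$.

**Step 2: the plug-in.** In both cases we now have a symmetric kernel $K$ of order at least $r$, and a bandwidth satisfying $h^r=1/(nh)=\eta$ and $h/\sqrt n\le\eta$.

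Condition on $(N,U,F)$. Apart from $\hat t$, the scores form four independent samples, of sizes $k-1$, $N-k$, $F$ and $M-F$. They are drawn from $G$ and $H$ truncated above and below $\hat t$. Let $I_>$ and $I_<$ be the integrals of $K(u)f_+(\hat t+hu)$ over $u>0$ and $u<0$. The conditional mean of $\hat f_+(\hat t)$ is
$$\frac{k-1}{NU}I_>+\frac{N-k}{N(1-U)}I_<+O(\eta).$$
Both prefactors have the form $1+\ell(\xi)/\sqrt n+\tilde O(1/n)$. Each integral is $f_+(\hat t)/2+O(h)$, and their sum is $f_+(\hat t)+\tilde O(h^r)$. The mean is thus $f_+(t_0)+\ell(\xi)/\sqrt n+\tilde O(\eta)$. The same argument applies to $\hat f_-$, with prefactors $F/(M\alpha(U))$ and $(M-F)/(M(1-\alpha(U)))$.

Both estimates deviate from their conditional means by $\tilde O(\sqrt\eta)$. Expanding $\sigma(\cdot)$ gives
$$\hat\sigma_r/\sigma=1+\ell(\xi)/\sqrt n+\Lambda+\tilde O(\eta),$$
where $\Lambda$ is a linear combination of these two deviations. Its coefficients are bounded away from zero, because $\alpha'$ is.

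Conditionally, $\Lambda$ is a sum of independent centered terms of size $O(\eta)$. Its variance divided by $\eta$ is a smooth function of $h$, of $U$, of the four sample proportions, and of the half-line integrals of $K(u)f_\pm(\hat t+hu)$ and $K^2(u)f_\pm(\hat t+hu)$. All these arguments are within $\tilde O(n^{-1/2})$ of deterministic values. Since $f_\pm\ge c$, the variance is $\tau^2(1+\tilde O(n^{-1/2}))$ for some deterministic $\tau^2\asymp\eta$.

Let $\xi_4$ be the conditional normal quantile transform of $\Lambda$, randomized at atoms. Then (Z) with $u=\eta\log^3n$ gives $\Lambda=\tau\xi_4+\tilde O(\eta)$ on $|\xi_4|\le\log n$. □

**Proof of Theorem 1.** By monotonicity of $L_n$, it suffices to consider $|x|\le\log n$.

**Step 1: removing $F$ from the denominator.** We have $T_n=-D/S$ with $S=S_0\hat\sigma_r/\sigma$. In (5) and Lemma 5, eliminate $\xi_3$ by using $\sum_i\nu_i\xi_i=-\nu T_n+\tilde O(\tau)$. Since $\tau/\sqrt n=O(\eta)$, this yields
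$$S=S_1\big(1+\kappa T_n/\sqrt n+\tilde O(\eta)\big),\qquad S_1=\sqrt n\,\nu(1+\tau\xi_4)+\ell(\xi_1,\xi_2),$$
with $\kappa$ smooth in $\theta$. Put $T'=-D/S_1=T_nS/S_1$. For a suitable deterministic $\eta'=\tilde O(\eta)$, the maps
$$x\mapsto x^\pm=x+\kappa x^2/\sqrt n\pm\eta'|x|$$
are increasing on the relevant range, and $T'$ lies between their values at $T_n$. Therefore
$$\mathbb P\{T'\le x^-\}-O(1/n)\le L_n(x)\le\mathbb P\{T'\le x^+\}+O(1/n).\tag{7}$$

**Step 2: the smooth part.** Let $|x|\le2\log n$. On a likely event, $T'\le x$ means $F\ge y$, where $y=\rho N-xS_1$ depends only on $(N,U,\xi_4)$. Apply (B) conditionally on these variables. With $w=(\nu x+\nu_1\xi_1+\nu_2\xi_2)/\nu_3$, (4) gives
$$-z=w+\frac{x\nu\tau}{\nu_3}\xi_4+\frac{\Pi(x,\xi_1,\xi_2)-\lambda\{N\beta\}-\psi(y)}{\nu_3\sqrt n}+\tilde O(\eta).$$
Expand (B) around $w$, at a cost $\tilde O(\eta)$, and take expectations.

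The term linear in $\xi_4$ has mean zero. Summing (3) over residue classes modulo the denominator of $\beta$, we may replace $\{N\beta\}$ by its mean over a period, at a cost $\tilde O(1/n)$.

Except for the term containing $\psi$, what remains is smooth in $(\xi_1,\xi_2)$. By (3) and the midpoint rule, its expectation is a sum of Gaussian integrals up to $\tilde O(1/n)$. The integral of $\Phi(w)$ is $\Phi(x)$. That of $\phi(w)\Pi$ is $\phi(x)$ times a polynomial. So is that of $\Phi(w)(\xi_i^3-3\xi_i)$, after integrating by parts. Hence, for a polynomial $Q_\theta^\circ$ with smooth coefficients,
$$\mathbb P\{T'\le x\}=\Phi(x)+\frac{Q_\theta^\circ(x)\phi(x)}{\sqrt n}-\frac{\mathbb E[\phi(w)\psi(y)]}{\nu_3\sqrt n}+\tilde O(\eta).\tag{8}$$

**Step 3: the sawtooth.** We apply (ET) with $W=\phi(w)$. Integrating out $\xi_4$,
$$\big|\mathbb E[\phi(w)e^{2\pi ijy}]\big|=e^{-2\pi^2j^2x^2n\nu^2\tau^2}\,\Big|\mathbb E\big[\phi(w)e^{2\pi ij(\rho N-x\ell(\xi_1,\xi_2))}\big]\Big|.$$
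This is $O(1/n)$ if $|jx|\tau\sqrt n\ge\log n$. Otherwise $|jx|\le1$ for large $n$. By (3), the last expectation then equals, up to $\tilde O(n^{-1/2})$,
$$\frac1{\sqrt{npq}}\sum_{m\in\mathbb Z}\chi\Big(\frac{m-np}{\sqrt{npq}}\Big)e^{2\pi ij\rho m},\qquad \chi(\xi_1)=\phi(\xi_1)\int\phi(w)\phi(\xi_2)e^{-2\pi ijx\ell(\xi_1,\xi_2)}\,d\xi_2.$$
The function $\chi$ is entire, with $|\chi(z+iu)|\le C\phi(z)e^{Cu^2}$. Shifting the contour bounds its Fourier transform at $t$ by $C'e^{-t^2/C'}$. By Poisson summation, the sum is $O(1/n)$ unless $\|j\rho\|\le\log n/\sqrt n$.

The integers $j\ge0$ with this last property are at least $b_n(\rho)$ apart. Those in $[1,n]$ thus have reciprocals summing to at most $(1+\log n)/b_n(\rho)$. Since $b_n(\rho)\le\sqrt n$ by Dirichlet's theorem, (ET) gives
$$\mathbb E[\phi(w)\psi(y)]=\tilde O(1/b_n(\rho)).\tag{9}$$
If $|x|\tau\sqrt n\ge\log n$, every frequency is damped and the bound improves to $\tilde O(1/n)$. Together with (7) and (8), this proves (ii), with $Q_\theta=Q_\theta^\circ+\kappa x^2$.

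**Step 4: the center.** At $x=0$ the event is $\{F\ge\rho N\}$, whatever the studentizer. All terms involving $\tau$ vanish, so the remainder in (8) is $\tilde O(1/n)$. Integrating out $\xi_2$ by (3),
$$\nu_3^{-1}\,\mathbb E[\phi(w)\psi(\rho N)]=\frac{A_n}{\nu\sqrt{2\pi}}+\tilde O(n^{-1/2}).$$
This proves (1), and (9) bounds $A_n$.

The same computation for $\{F>\rho N\}$ replaces $\psi$ by its right limit $\psi+\mathbb I_{\mathbb Z}$. Since $\omega_n$ is unimodal, each residue class modulo $b$ has weight
$$\sum_{m\equiv m_0\ (\mathrm{mod}\ b)}\omega_n(m)=1/b+O(n^{-1/2}).\tag{10}$$
Subtracting the two expansions gives (2). □

**Proof of Theorem 2.** By (6), it is likely that $\widetilde P$ satisfies the weakened form of H₂(2), with constant $c/2$, and that
$$\tilde\theta-\theta=\tilde O(n^{-1/5}),\qquad \tilde\rho-\rho=\tilde O(n^{-2/5}).$$
Theorem 1 then applies to $L_n^*$, and
$$\sup_x|\Gamma_{\tilde\theta}(x)-\Gamma_\theta(x)|=\tilde O(n^{-7/10}).\tag{11}$$
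The next lemma shows that $\tilde\rho$ does not inherit the good rational approximations of $\rho$.

**Lemma 6** *Let $\gamma>0$. Suppose that, along a sequence of sample sizes, no fraction with denominator at most $n^\gamma$ lies within $n^{-3/8}$ of $\rho$. Then $\mathbb P\{b_n(\tilde\rho)\le n^{1/6}\}\to0$ along that sequence.*

*Proof of the lemma.* If $b=b_n(\tilde\rho)\le n^{1/6}$, some $a/b$ is within $2\log n/(b\sqrt n)$ of $\tilde\rho$. On a likely event it is then within $n^{-3/8}$ of $\rho$, so $b>n^\gamma$. Distinct fractions with denominators at most $n^{1/6}$ are at least $n^{-1/3}$ apart, so only one value of $a/b$ is possible. Thus $\tilde\rho$ lies in a deterministic interval of length $4n^{-1/2-\gamma}\log n$.

On the other hand,
$$\tilde\rho=\frac1N\sum_{i:\,Y_i=-1}\Phi\Big(\frac{Z_i-\widetilde G^{-1}(1-\beta)}{h_0}\Big).\tag{12}$$
Given the labels and the positive scores, the summands are i.i.d. and bounded, with variance tending to $\alpha(1-\alpha)$ in probability. By the Berry–Esseen theorem, an interval of length $o(n^{-1/2})$ has probability $o(1)$. □

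**Upper bounds.** Suppose $\mu<\infty$. Then $\|b\rho\|\ge c_\varepsilon b^{1-\mu-\varepsilon}$ for every $\varepsilon>0$ and all $b$. Hence $b_n(\rho)\ge n^{1/(2\mu-2)-o(1)}$, and Lemma 6 applies along the full sequence with any $\gamma<3/(8\mu)$. Theorem 1(ii) and (11) give
$$e\ge\min\Big\{\frac23,\ \frac12+\frac1{2(\mu-1)}\Big\}.$$
For $\mu=\infty$, the bound $e\ge1/2$ follows from $b_n\ge1$.

**Lower bound for rational $\rho$.** When $0<N<n$, the variable (12) has no atoms, so $\tilde\rho$ is almost surely irrational. Then $L_n^*$ has no jump at $0$, while $L_n$ has the jump (2). So $\Delta_n$ is at least half of that jump.

**Lower bound for irrational $\rho$.** Fix $4<\mu'<\mu$. There are infinitely many coprime pairs $(a,b)$ such that $d=b\rho-a$ satisfies $0<|d|\le b^{1-\mu'}$. Set $n_0=\lceil b^{2\mu'-2}/\log^4b\rceil$ and choose $n\in[n_0,10n_0]$ as follows.

- If $|d|n_0p\le1/8$, take $n=n_0$.
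- Otherwise $|d|np$ increases by more than $1$ over this range, in steps $o(1)$. Take $n$ with $\{|d|np\}\in[1/8,1/4]$.

In both cases $|d|\sqrt n\log n\to0$ and $|\psi(dnp)|\ge1/4$. Moreover, for $|m-np|\le\sqrt n\log n$, no integer lies between $dm$ and $dnp$. As $\rho m=(am+dm)/b$, it follows that for these $m$,
$$\psi(\rho m)=\psi\Big(\frac{am+dnp}b\Big)+o(1/b).$$
The other $m$ have negligible weight. Now use (10) and the identity $\sum_{j=0}^{b-1}\psi((j+u)/b)=\psi(u)$:
$$A_n=\frac{\psi(dnp)+o(1)}b+O(b/\sqrt n).$$
Here $b=n^{1/(2\mu'-2)+o(1)}$, and this exponent is less than $1/6$. Thus $|A_n|\ge1/(5b)$ eventually.

The fraction $a/b$ is the only rational within $n^{-3/8}$ of $\rho$ with denominator at most $n^{1/6}$. So Lemma 6 applies along these $n$, with any $\gamma<1/(2\mu'-2)$. Apply Theorem 1(i) to both distributions and use (11). With probability tending to one, for any studentizer,
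$$|L_n^*(0)-L_n(0)|\ge\frac1{5b\nu\sqrt{2\pi n}}-\tilde O(n^{-2/3})=n^{-1/2-1/(2\mu'-2)+o(1)}.$$
Letting $\mu'\uparrow\mu$ completes (i) and (ii).

**Part (iii).** The first claim follows from (11) and the last sentence of Theorem 1. For $\delta\ne1/2$, let $x_n$ solve $\Gamma_\theta(x_n)=1-\delta$ near $\Phi^{-1}(1-\delta)\ne0$. Near $x_n$, the derivative of $\Gamma_\theta$ is bounded above and away from zero. Hence $L_n^{*-1}(1-\delta)$ lies, on a likely event, between two deterministic points $x_n\pm\tilde O(n^{-2/3})$. Evaluating $L_n$ at these points gives the coverage. □

**Proof of Remark 4.** In the proof of Theorem 1, replace $D$ by $D+\zeta$ and $y$ by $y-\zeta$. Then $-z$ gains the centered term $\zeta/(\nu_3\sqrt n)$, and $\psi(y-\zeta)$ averages to zero over $\zeta$. The sawtooth term in (8) vanishes for all $x$, and (11) concludes. □

**Proof of Corollary 3.** The map $p\mapsto\mathrm{PR}$ is a diffeomorphism of $(0,1)$. By Theorem 2, the exceptional set is the preimage of $\{\mu>4\}$. The latter contains the Liouville numbers, a dense $G_\delta$. By the Jarník–Besicovitch theorem, $\{\mu\ge m\}$ has Hausdorff dimension $2/m$ for $m\ge2$ (Bugeaud, 2004). Taking a countable union over $m\downarrow4$ gives dimension $1/2$, and hence measure zero. □

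**Proof of Theorem 4.** **Lower bound.** Suppose that a reduced fraction $a/b$, with $b\le n^{1/3}$, lies within $n^{-1/2}$ of $\rho_0$. Changing only the prevalence of $P_0$, define $P_1,P_2\in\mathcal V_n$ by
$$\rho_1=\frac ab,\qquad \rho_2=\frac ab\pm\frac1{2bnp_1},$$
with the sign chosen to stay in the neighborhood. Since $|p_1-p_2|=O(1/n)$, the two sample laws are at total variation distance $o(1)$.

Fix any studentizer. Under $P_1$, the cdf $L_n$ has the jump (2) at zero. Under $P_2$, the event $T_n=0$ requires $N\ge1$ and $bF-aN=\pm N/(2np_1)$. This forces $N\ge2np_1$, which has exponentially small probability. The two cdfs therefore differ in sup norm by at least $1/2-o(1)$ times that jump. Le Cam's two-point inequality gives
$$\mathcal R_n\ge\frac{1-o(1)}{4b\nu\sqrt{2\pi n}}.\tag{13}$$

For rational $\rho_0$, take $a/b=\rho_0$. Otherwise let $\mu'=2$ or $2<\mu'<\mu$. Infinitely many fractions satisfy $|\rho_0-a/b|\le b^{-\mu'}$. Taking $n=\lfloor b^{2\mu'}\rfloor$ in (13) gives
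$$\limsup_n\, n^{1/2+1/(2\mu')}\mathcal R_n>0.$$

If $\mu=2$, the denominators of successive convergents of $\rho_0$ satisfy $b_{j+1}\le b_j^{1+o(1)}$. For each $n$, the first one exceeding $n^{1/4}$ is therefore $n^{1/4+o(1)}$, and its convergent is within $n^{-1/2}$ of $\rho_0$. So (13) gives $\mathcal R_n\ge n^{-3/4-o(1)}$ along the full sequence.

**Upper bound.** Use $\hat\sigma_3$ and $\widehat L=\Gamma_{\hat\theta}$. Here $\hat\theta$ is the parameter of $\widetilde P_h$ with $h=n^{-1/7}$, projected onto a compact box of admissible values that contains every $\theta$ allowed by H₂(3). By (6), $\mathbb E|\hat\theta-\theta|=\tilde O(n^{-2/7})$. Theorem 1(ii) then gives
$$\mathcal R_n=\tilde O\Big(n^{-3/4}+\sup_{|\rho-\rho_0|\le n^{-1/2}}\frac1{b_n(\rho)\sqrt n}\Big).$$
For any $\rho$ in this range, a fraction with denominator $b_n(\rho)$ lies within $\tilde O(n^{-1/2})$ of $\rho_0$. Hence $b_n(\rho)\ge n^{1/(2\mu)-o(1)}$ uniformly. Since $\mu\ge2$, we obtain $\mathcal R_n\le n^{-1/2-1/(2\mu)+o(1)}$. □
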